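# Non-Expansive, Monotone, or Robustly Without Almost Periodic Response: A Trichotomy for Fully Actuated ISS Systems under a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth systems $\dot x=f(x)+u$ that are input-to-state stable, have a locally exponentially stable origin, and whose Jacobian matrices generate the full matrix Lie algebra. Among almost periodic inputs of unrestricted magnitude, those admitting an almost periodic solution are shown to be dense if and only if the system is non-expansive in some norm or monotone with respect to some cone. Every other such system has an open set of inputs, centered at an input with two basic frequencies, for which no solution is almost periodic or even uniformly recurrent. In the plane the rank condition can be removed, and cascades form the only additional case. The failure occurs for the hardening Duffing oscillator at every positive damping. A corresponding criterion is proved for fully actuated Lotka-Volterra systems with a coexistence equilibrium and an irreducible Volterra-Lyapunov stable interaction matrix.

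## 1. Introduction

A dissipative system driven by a periodic input always has a periodic solution (see [23]). For almost periodic forcing this is false, and bounded solutions need not be accompanied by almost periodic ones [7, 9, 13]. Existence theorems therefore require additional structure. Karafyllis and Krstic [10] recently obtained such theorems by means of matrix measures. They deduced that Input-to-State Stability (ISS) and local exponential stability give global entrainment to *small* almost periodic or uniformly recurrent inputs, and they applied this to Lotka-Volterra systems. They left open how far their conditions can be relaxed.

The classical counterexamples are specially constructed equations. One may therefore hope that, for a given well-behaved system, an almost periodic response can always be restored by an arbitrarily small change of the input. There is evidence for this in dimension one. Alonso, Obaya and Ortega [1] proved a generic existence theorem for scalar limit periodic equations, and Campos and Tarallo [3] treated scalar equations with large generic forcing. In higher dimensions the main tools are contraction [10, 16] and monotonicity [2], and the latter in general yields only almost automorphic motions [19, 22]. Stable systems can fail to entrain to periodic inputs [5, 12], but in the dissipative case a periodic response still exists and merely fails to attract.

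Here we determine when the hope is justified for smooth systems $\dot x=f(x)+u$ that are ISS and locally exponentially stable. Under a rank condition on the Jacobians, *non-expansiveness and monotonicity are the only possibilities* (Theorem 1). If the system has neither property, then for an open set of inputs no solution has even one sufficiently accurate almost period $\tau\ge1$ (Theorem 2). In the plane we obtain a classification without the rank condition (Corollary 1). The necessity part is the main contribution.

Several ideas are borrowed. The alternative between an invariant cone and a sign reversal is familiar for matrix semigroups [8], as is the existence of matrices with simple real spectrum in the interior of a semigroup [17]. Obtaining quadratic maps by rescaling near a tangency, and composing them, comes from homoclinic bifurcation theory [14, 21]. Our final obstruction is a topological form of the phase sensitivity of [15]. The new steps are to show that dissipativity *forces* a non-degenerate tangency, and to pass all solutions through it so that no almost periodic solution survives anywhere.

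Section 2 states the main results and Section 3 gives two examples. Section 4 treats Lotka-Volterra models. All proofs are in Section 5, and Section 6 concludes.

**Notation and Basic Notions**

* Inputs are bounded measurable functions, $\|\cdot\|_\infty$ is the supremum norm, and $(\delta_\tau x)(t)=x(t+\tau)$. A *response* to an input is a solution defined on all of $\mathbb R$.
* $AP$ is the space of Bohr almost periodic functions $\mathbb R\to\mathbb R^n$ with the supremum norm, and $\operatorname{mod}(u)$ is the frequency module of $u$. If $x$ is continuous and for every $\varepsilon>0$ all sufficiently accurate almost periods of $u\in AP$ are $\varepsilon$-almost periods of $x$, then $x\in AP$ and $\operatorname{mod}(x)\subseteq\operatorname{mod}(u)$ (see [6]).
* A continuous function $x$ is *uniformly recurrent* if $\|\delta_{\tau_k}x-x\|_\infty\to0$ for some $\tau_k\to+\infty$. Almost periodic functions are uniformly recurrent.
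* $\mu$ is the matrix measure of a norm. A *proper cone* is a closed convex cone with non-empty interior that contains no line.
* A family of time-varying equations has the *absorbing ball* $\mathcal B$, closed and centered at $0$, if solutions exist in forward time and the following holds. For every bounded set $D$ there is $t_D$ such that any solution, of any member of the family, with $x(t_0)\in D$ lies in $\mathcal B$ for $t\ge t_0+t_D$. Letting $t_0\to-\infty$ shows that each member then has a bounded entire solution.

## 2. Main Results

Let $f\in C^\infty(\mathbb R^n;\mathbb R^n)$ and consider

$$\dot x=f(x)+u,\qquad x,u\in\mathbb R^n. \tag{2.1}$$

We use the following assumptions.

**(A)** *$f(0)=0$, the matrix $Df(0)$ is Hurwitz, and (2.1) is ISS.*

**(L)** *The matrices $Df(x)$, $x\in\mathbb R^n$, generate the Lie algebra of all real $n\times n$ matrices.*

Assumption (L) is mild, since a generic pair of matrices already generates this algebra.

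**Definition 1:** *System (2.1) is non-expansive if there is a norm for which $\mu(Df(x))\le0$ for all $x$. It is monotone if there is a proper cone $K$ with $e^{tDf(x)}K\subseteq K$ for all $x$ and $t\ge0$.*

Let $\mathcal S$ be the set of finite products of the matrices $e^{tDf(x)}$, $t\ge0$. The system is non-expansive exactly when $\mathcal S$ is bounded. For sufficiency, use the norm $\sup_{X\in\mathcal S}|X\xi|$.

**Theorem 1-Characterization of dense solvability:** *Under (A) and (L), the following are equivalent.*

**(a)** *Every $u\in AP$ is a uniform limit of inputs $u_j\in AP$ that have responses $x_j\in AP$, with the modules of $u_j$ and $x_j$ contained in $\operatorname{mod}(u)$.*

**(b)** *The inputs that have a uniformly recurrent response are dense in $AP$.*

**(c)** *System (2.1) is non-expansive or monotone.*

**Corollary 1-The planar case:** *Let $n=2$ and assume only (A). Then (a) and (b) are each equivalent to the following: the system is non-expansive, or it is monotone, or the matrices $Df(x)$ have a common real eigenvector.*

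We prove necessity under a weaker assumption, which also covers Lotka-Volterra systems. Fix $\sigma\in(0,+\infty]$. Let $\mathcal U(r,T_0)$ be the set of inputs with $\|u\|_\infty\le r$ and $\left|\int_t^{t+T_0}u\right|\le\sigma T_0$ for all $t$.

**(A$_\sigma$)** *Solutions of (2.1) exist in forward time for every input. For $u=0$ the origin is a globally asymptotically stable equilibrium, and $Df(0)$ is Hurwitz. For all $r,T_0>0$, the equations (2.1) with $u\in\mathcal U(r,T_0)$ have an absorbing ball.*

Assumption (A) implies (A$_\infty$).

A *loop* is a Lipschitz curve $y:[0,T]\to\mathbb R^n$ with $y(0)=y(T)=0$. It solves (2.1) for the input $\dot y-f(y)$. We use the same letter, say $Z$, for a loop and for the transition map $x(0)\mapsto x(T)$ of its input. Thus $Z(0)=0$, and we call $DZ(0)$ the *monodromy*. A *$\sigma$-loop* is a loop whose input has mean value of norm less than $\sigma$. Concatenations of $\sigma$-loops are $\sigma$-loops.

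**Theorem 2-Robust absence of almost periodic responses:** *Assume (A$_\sigma$) and (L). Suppose that (2.1) is not monotone and that the monodromies of $\sigma$-loops form an unbounded set. Then there exist $T,\omega,\varepsilon>0$ and smooth $T$-periodic functions $u^0,u^1$ with the following property. For every input satisfying*

$$\sup_t\left|u(t)-u^0(t)-\cos(\omega t)\,u^1(t)\right|\le\varepsilon, \tag{2.2}$$

*every solution of (2.1) is bounded in forward time and satisfies*

$$\limsup_{t\to+\infty}|x(t+\tau)-x(t)|\ge\varepsilon\quad\text{for all }\tau\ge1. \tag{2.3}$$

By (2.3), no solution converges to a uniformly recurrent function. In particular, subharmonic responses and almost periodic responses with new frequencies are excluded. The set (2.2) contains trigonometric polynomials with two basic frequencies.

The proof of Theorem 2 has four steps:

> One loop collapses the state space onto a short segment and another stretches the segment → a third input folds it → together they reproduce a rapidly oscillating interval map → a slow modulation of this map rules out almost periods.

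Sufficiency in Theorem 1 follows from the next two results.

**Proposition 1:** *Suppose that (2.1) is non-expansive and that $u\in AP$ has a bounded response. Then $u$ can be approximated as in (a).*

**Proposition 2:** *Let $F(t,x)$ be continuous and almost periodic in $t$, uniformly for $x$ in bounded sets. Let $\partial F/\partial x$ be continuous, and bounded and Lipschitz in $x$ on $\mathbb R\times D$ for each bounded $D$. Suppose that $e^{s\,\partial F/\partial x}K\subseteq K$ everywhere for all $s\ge0$, where $K$ is a proper cone, and let $e\in\operatorname{int}K$. If the equations*

$$\dot x=F(t,x)+ce,\qquad |c|<c_0, \tag{2.4}$$

*have an absorbing ball, then for almost every such $c$ there is an almost periodic solution with module contained in that of $F$.*

## 3. Examples

**Example 1:** Consider the Duffing equation with a single input and arbitrary damping $b>0$:

$$\ddot q+b\dot q+q+q^3=U(t). \tag{3.1}$$

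We show that *for a non-empty open set of almost periodic functions $U$, equation (3.1) has no almost periodic solution.*

Take $f(x)=(x_2,-bx_2-x_1-x_1^3)$. For small $\kappa>0$, the function $V=\frac12|x|^2+\frac14x_1^4+\kappa x_1x_2$ satisfies

$$\dot V\le-c\,(|x|^2+x_1^4)+C|u|\,(|x|+|x_1|^3)$$

along (2.1), with $c,C>0$. Hence (A) holds. The Jacobians are

$$A_\Omega=\begin{bmatrix}0&1\\-\Omega^2&-b\end{bmatrix},\qquad\Omega\ge1.$$

For large $\Omega$ the eigenvalues are not real, which excludes both an invariant proper cone and a real eigenvector. In the coordinates $(x_1,x_2/\Omega)$,

$$\exp\left(\frac{\pi}{2\Omega}A_\Omega\right)\exp\left(\frac{\pi}{4\Omega}A_{2\Omega}\right)\to\operatorname{diag}\left(-2,-\tfrac12\right)\quad\text{as }\Omega\to\infty.$$

So the system is not non-expansive. By Corollary 1, there is a trigonometric polynomial $u=(u_1,u_2)$ such that no nearby almost periodic input has an almost periodic response.

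Let $U=\dot u_1+bu_1+u_2+d$ with $d$ small and almost periodic. If $q$ were an almost periodic solution of (3.1), then $\dot q$ and $\ddot q$ would be bounded, so $\dot q$ would be almost periodic. But $(q,\dot q-u_1)$ is a response to $(u_1,u_2+d)$, a contradiction. $\lhd$

**Example 2:** Consider (2.1) with the Lorenz vector field

$$f(x)=\big(a(x_2-x_1),\ \rho x_1-x_2-x_1x_3,\ x_1x_2-bx_3\big),\qquad a,b>0.$$

Shifting $x_3$ and $u_3$ by constants reduces the problem to $\rho=0$. The function $x_2^2+x_3^2$ and the first equation then give (A).

Let $E_{ij}$ be the matrix units. The span of the Jacobians contains $A_0=Df(0)$, $E_{21}$ and $E_{32}-E_{23}$. The bracket $[A_0,E_{21}]$ produces $H=E_{11}-E_{22}$, and brackets with $H$ produce $E_{12}$, $E_{23}$ and $E_{32}$. Since $\operatorname{tr}A_0\ne0$, assumption (L) holds.

Letting $x_3\to\pm\infty$ shows that the closure of $\mathcal S$ contains $I+tE_{21}$ for every real $t$. These matrices are unbounded and preserve no proper cone. By Theorem 1, for all $a,b>0$ and all $\rho$, an open set of almost periodic inputs has no uniformly recurrent response. $\lhd$

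## 4. Almost Periodic Responses in Lotka-Volterra Models

Consider

$$\dot y=\operatorname{diag}(y)(k+By+u),\qquad y\in\operatorname{int}(\mathbb R^n_+),\ u\in\mathbb R^n. \tag{4.1}$$

The matrix $B$ is Volterra-Lyapunov stable if $DB+B^TD$ is negative definite for some positive diagonal matrix $D$. When there is also a coexistence equilibrium, Theorem 3 in [10] gives global entrainment to small inputs.

Call $u\in AP$ *feasible* if its mean $\bar u$ satisfies $-B^{-1}(k+\bar u)\in\operatorname{int}(\mathbb R^n_+)$. Averaging $\dot y_i/y_i$ shows that this is necessary for a solution to remain in a compact subset of $\operatorname{int}(\mathbb R^n_+)$. With $e_i$ the standard basis vectors, define the projections

$$\Pi_i=I-B_{ii}^{-1}Be_ie_i^T,\qquad i=1,\dots,n.$$

**Theorem 3:** *Let $n\ge2$, let $B$ be irreducible and Volterra-Lyapunov stable, and let $k+By^*=0$ for some $y^*\in\operatorname{int}(\mathbb R^n_+)$.*

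**(i)** *If the products of the $\Pi_i$ are bounded, or if all $\Pi_i$ preserve a common proper cone, then the inputs with a positive almost periodic response are dense among the feasible inputs.*

**(ii)** *Otherwise there is a non-empty open set of feasible inputs for which every solution remains in a compact subset of $\operatorname{int}(\mathbb R^n_+)$ in forward time, but none converges to a uniformly recurrent function.*

For two species, $(\Pi_1\Pi_2)^2=\kappa\,\Pi_1\Pi_2$ with $\kappa=B_{12}B_{21}/(B_{11}B_{22})<1$. The products are bounded exactly when $\kappa\ge-1$, and no proper cone is preserved when $\kappa<0$. Hence (ii) occurs exactly for the predator-prey systems with

$$|B_{12}B_{21}|>B_{11}B_{22}.$$

## 5. Proofs

We will use the following loops. Move from $0$ through points $a_1,\dots,a_m$ and back to $0$ along straight segments, and rest at $a_j$ for a time $t_j>0$. The transition map is smooth in the state and the rest times. The monodromy is

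$$C_me^{t_mDf(a_m)}C_{m-1}\cdots C_1e^{t_1Df(a_1)}C_0, \tag{5.1}$$

where the $C_j$ do not depend on the rest times and tend to $I$ as the speed of travel tends to infinity. In particular, every element of $\mathcal S$ is a limit of monodromies.

In Lemmas 1-3 the hypotheses of Theorem 2 are in force.

**Lemma 1-Basic loops:** *There are $\sigma$-loops $P,Q$ with properties (i)-(iii). Moreover, (iv) holds.*

**(i)** *Each of $DP(0)$ and $DQ(0)$ has $n$ distinct positive eigenvalues. The largest ones are $\lambda>1$ and $\nu<1$, respectively.*

**(ii)** *$Q^k\to0$ uniformly on bounded sets.*

**(iii)** *$P$ belongs to a family of loops $P_t$, with $t$ in an open subset of $\mathbb R^{n^2}$, such that $P_t(x)$ is smooth in $(t,x)$ and $t\mapsto DP_t(0)$ is a local diffeomorphism.*

**(iv)** *For every non-zero row $p$ and column $q$ there is a family of loops $N$, with uniformly bounded durations and inputs, for which the numbers $p\,DN(0)q$ fill a neighborhood of $0$.*

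**Proof:** Krener's theorem [11] states the following. If a family of smooth vector fields on an $m$-dimensional manifold satisfies the Lie rank condition, then some composition of $m$ of their flows, started at a given point, has rank $m$ with respect to the times at some positive times. By (L), this applies to the fields $X\mapsto Df(a)X$ on the invertible matrices.

For fast travel, (5.1) therefore gives loops $L_t$, with $t$ in a small ball $\mathcal T\subset\mathbb R^{n^2}$, such that $t\mapsto DL_t(0)$ is a diffeomorphism onto an open set. After appending a fixed long rest at $0$, their mean inputs are bounded by a constant less than $\sigma$.

Let $Z$ be a $\sigma$-loop, and suppose that the monodromy $X$ of $L_t\circ Z$ has spectral radius different from $1$. After a small change of $t$, the eigenvalues of $X$ are distinct and have arguments in $\pi\mathbb Q$. Some power $X^j$ is then diagonalizable with positive eigenvalues. As $t'$ varies near $t$, the monodromy of

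$$L_{t'}\circ Z\circ(L_t\circ Z)^{j-1} \tag{5.2}$$

covers a neighborhood of $X^j$. We can thus make its eigenvalues distinct and positive, keeping the spectral radius on the same side of $1$.

The matrices $DL_t(0)$ span all matrices. So if $DZ(0)$ is large enough, then $|\operatorname{tr}(DL_t(0)DZ(0))|>n$ for some $t$. For this choice, (5.2) gives $P$ and (iii).

All concatenations of the loops $L_t$ and of rests at $0$ have inputs in a single set $\mathcal U(r,T_0)$. Let $\mathcal B_0$ be its absorbing ball. If $Z$ is a sufficiently long rest at $0$, then (A$_\sigma$) gives $|L_t(Z(x))|\le|x|/2$ for all $x\in\mathcal B_0$ and $t\in\mathcal T$. For this choice, (5.2) gives $Q$ and (ii).

For (iv), suppose that $pXq$ does not take both signs for $X\in\mathcal S$. The closed convex cone $K$ generated by $\mathcal Sq$ is then non-zero, invariant, and contained in a half-space. The subspaces $K\cap(-K)$ and $K-K$ are invariant under the Jacobians, hence under all matrices by (L). So $K$ is proper and the system is monotone, a contradiction.

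There are therefore two loops for which $p\,DN(0)q$ has opposite signs. Linear interpolation of their durations and of their curves, parametrized on $[0,1]$, gives the family. $\lhd$

Write $\lambda^{-k}DP(0)^k\to vw$ and $\nu^{-k}DQ(0)^k\to\bar v\bar w$, where $v,\bar v$ are columns, $w,\bar w$ are rows, and $wv=\bar w\bar v=1$. The next lemma is the classical construction of Poincaré and Koenigs.

**Lemma 2-Stretching and collapsing:** *There are smooth maps $\gamma:\mathbb R\to\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R$ such that, locally uniformly,*

$$P^k(\lambda^{-k}\xi)\to\gamma(w\xi),\qquad \nu^{-k}Q^k(x)\to\psi(x)\bar v. \tag{5.3}$$

*They satisfy $\gamma(0)=0$, $\gamma'(0)=v$, $D\psi(0)=\bar w$ and $P(\gamma(s))=\gamma(\lambda s)$. The curve $\gamma$ is bounded.*

**Proof:** Put $G_k(\xi)=P^k(\lambda^{-k}\xi)$ and $M=DP(0)/\lambda$, and use a norm with $\|M\|=1$. Then $G_k=F_1\circ\cdots\circ F_k$, where $F_j(\xi)=\lambda^{j-1}P(\lambda^{-j}\xi)$. On the unit ball, $F_j(\xi)-M\xi$ is $O(\lambda^{-j}|\xi|^2)$, and its derivatives of each order are $O(\lambda^{-j})$.

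These errors are summable. By the chain rule and induction on the order, all compositions of consecutive $F_j$ are uniformly bounded in each $C^m$ norm on a fixed small ball. On a smaller ball it follows that

$$G_k=G_j\circ M^{k-j}+O(\lambda^{-j}),\qquad k\ge j.$$

Hence $G_k$ converges there, with all derivatives, to a map $G$ satisfying $G(\xi)=G(vw\xi)$. The identity $G_{k+j}(\xi)=P^j(G_k(\lambda^{-j}\xi))$ extends the convergence to $\mathbb R^n$. Set $\gamma(s)=G(sv)$.

Likewise, $H_k=\nu^{-k}Q^k$ is the composition of the maps $\nu^{-j-1}Q(\nu^j\xi)$, $0\le j<k$, and near $0$ we get

$$H_k=(DQ(0)/\nu)^{k-j}H_j+O(\nu^j).$$

Its limit is smooth and takes values in $\mathbb R\bar v$. Lemma 1(ii) and $H_{k+j}=\nu^{-j}H_k\circ Q^j$ extend the convergence to $\mathbb R^n$.

The stated identities follow by passing to the limit. Finally, for large $k$ the set $\gamma([-\lambda^k,\lambda^k])=P^k(\gamma([-1,1]))$ lies in an absorbing ball for the periodically repeated input of $P$. So $\gamma$ is bounded. $\lhd$

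The following lemma is the central step. If no input folds $\gamma$, then a certain bounded function must be a non-constant Möbius function on the whole real line, which is impossible.

**Lemma 3-Existence of a fold:** *There is a transition map $R$ of (2.1) such that $\psi\circ R\circ\gamma$ has a non-degenerate critical point.*

**Proof:** Suppose not. Translations of $\mathbb R^n$ are local $C^2$ limits of transition maps, obtained from short strong pulses. Non-degenerate critical points persist under $C^2$-small perturbations. Hence $\psi\circ R\circ\gamma$ has no such point whenever $R$ is a composition of transition maps and translations.

By Lemma 1(iv), choose a loop $R_0$ with $\bar w\,DR_0(0)v=0$. Put $h_0=\psi\circ R_0\circ\gamma$. Then $h_0'(0)=0$, and for every $k$,

$$h_0(s)=(\psi\circ R_0\circ P^k)(\gamma(\lambda^{-k}s)). \tag{5.4}$$

Define the rows

$$p_k(s)=D(\psi\circ R_0\circ P^k)(\gamma(\lambda^{-k}s)).$$

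Notice that $p_k(0)\ne0$. Let $\mathcal Y$ be the span of the vector fields $(DP)^{-1}\partial P_t/\partial t_j$, evaluated at $P_t=P$. Every $Y\in\mathcal Y$ vanishes at $0$, and by Lemma 1(iii) the matrix $DY(0)$ can be prescribed arbitrarily.

Let $\mathcal E$ be the linear span of the functions

$$p_k(s)a\quad\text{and}\quad p_k(s)Y(\gamma(\lambda^{-k}s)),\qquad k\ge1,\ a\in\mathbb R^n,\ Y\in\mathcal Y.$$

Since $\gamma$ is bounded, *every element of $\mathcal E$ is bounded on $\mathbb R$.*

Each $\eta\in\mathcal E$ equals $\partial h_\delta/\partial\delta$ at $\delta=0$ for a smooth family $h_\delta$ through $h_0$ whose members have no non-degenerate critical points. To obtain this family, take $k$ large in (5.4), insert translations proportional to $\delta$ before the factors $P$, and change the parameters of these factors proportionally to $\delta$. This gives two facts.

*Fact 1. If $h_0'(s_1)=0$ and $\eta'(s_1)\ne0$ for some $\eta\in\mathcal E$, then $h_0'=0$ near $s_1$.*

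Indeed, near $(s_1,0)$ the equation $h_\delta'(s)=0$ defines a smooth function $\delta(s)$. All these critical points are degenerate, so implicit differentiation gives $\delta'(s)=0$. Thus $\delta(s)\equiv0$.

*Fact 2. If $h_0'=0$ and $\alpha'\ne0$ on an open interval $I$, where $\alpha\in\mathcal E$, then on $I$ every $\eta\in\mathcal E$ belongs to $\operatorname{span}\{1,\alpha\}$.*

Indeed, $(h_\delta-h_0)/\delta\to\eta$ locally in $C^2$, so no element of $\mathcal E$ has a non-degenerate critical point in $I$. Applying this at $s\in I$ to the function $\eta-(\eta'(s)/\alpha'(s))\alpha$ gives $(\eta'/\alpha')'(s)=0$.

Choose $Y\in\mathcal Y$ with $p_1(0)DY(0)v\ne0$, and let $\alpha(s)=p_1(s)Y(\gamma(s/\lambda))$. Then $\alpha(0)=0$ and $\alpha'(0)\ne0$. By Fact 1 there is a maximal open interval $I\ni0$ on which $h_0'=0$ and $\alpha'\ne0$. By Fact 2 there are rows $q_k$ with

$$p_k(s)=p_k(0)+\alpha(s)q_k,\qquad s\in I.$$

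Let $m_k=|p_k(0)|+|q_k|$. Along a subsequence, $(p_k(0),q_k)/m_k$ tends to some $(p,q)\ne0$. For every $Y\in\mathcal Y$ and $s\in I$ we then have

$$\frac{\lambda^k}{m_k}\,p_k(s)Y(\gamma(\lambda^{-k}s))\to s\,(p+\alpha(s)q)\,DY(0)v.$$

The functions on the left belong to $\mathcal E$ and vanish at $0$, so on $I$ they are multiples of $\alpha$. The same holds for their limit. Since $DY(0)v$ is arbitrary, we obtain constants with $(c_1,c_2)\ne(0,0)$ and

$$s\,(c_1+c_2\alpha(s))=c_3\alpha(s),\qquad s\in I. \tag{5.5}$$

Differentiation at $0$ gives $c_1=c_3\alpha'(0)$. If $c_3=0$, then $c_1=0$ and (5.5) forces $c_2=0$. Hence $c_1c_3\ne0$. Differentiating (5.5) and using continuity, we find

$$\alpha'(s)\,(c_3-c_2s)^2=c_1c_3\ne0\qquad\text{on the closure of }I. \tag{5.6}$$

At a finite endpoint of $I$ we would thus have $h_0'=0$ and $\alpha'\ne0$, and Fact 1 would contradict maximality. So $I=\mathbb R$. Now (5.6) forces $c_2=0$, and $\alpha$ is a non-zero linear function. This contradicts its boundedness. $\lhd$

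**Lemma 4-An obstruction to almost periods:** *Let $C\ge d>0$. There is $\delta>0$ with the following property. If $g\in C^0([-4C,4C])$ has oscillation at least $d$ on every subinterval of length $\delta$, then there is $\rho>0$ for which the conditions below are incompatible:*

* *$\theta/2\pi$ is irrational, $q\ge1$ is an integer, and $\operatorname{dist}(q\theta,2\pi\mathbb Z)\le\rho$;*
* *the real sequence $z_k$ satisfies, for all large $k$, the inequality $|z_{k+q}-z_k|\le\rho$ and*

$$|z_k|\le C,\qquad |z_{k+1}-g(z_k+3C\cos k\theta)|\le d/8. \tag{5.7}$$

**Proof:** Let $N^*=\lceil84C/d\rceil$, $\Lambda=N^*+2$ and $\delta=d/(4\Lambda)$. Choose $\rho\le1/2$ so that $g$ varies by at most $d/8$ over distances up to $(1+3C)\rho$.

Suppose that both conditions hold. Write $q\theta\equiv\beta$ modulo $2\pi$, with $0<|\beta|\le\rho$, and put $J=\lceil2\pi/|\beta|\rceil$. For large $k$, consider the string $(z_{k+jq})_{j=0}^J$. Let $N_k$ be the largest number of index intervals with disjoint interiors across each of which the string changes by at least $d/2$. Clearly $N_k\le J$.

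Put

$$y_j=z_{k+jq}+3C\cos(k\theta+j\beta).$$

The cosine term has total variation at most $3CJ|\beta|\le21C$. It therefore changes by more than $d/4$ across at most $N^*$ of the $N_k$ intervals. Its oscillation exceeds $5C$, so that of $(y_j)$ exceeds $3C$. Consequently, there are at least $\max(1,N_k-N^*)$ intervals with disjoint interiors across which $y_j$ changes by at least $d/4$.

On each of them, $y_j$ traverses $\Lambda$ consecutive intervals of length $\delta$, in steps of size at most $(1+3C)\rho$. Each traversed interval contains two points at which the values of $g$ differ by at least $d$. Take the indices at which $y_j$ first reaches or passes these points. By (5.7), the two corresponding values of $z_{k+1+jq}$ differ by at least $d-4(d/8)=d/2$. Hence

$$N_{k+1}\ge\Lambda\max(1,N_k-N^*)>N_k$$

for all large $k$. This contradicts $N_k\le J$. $\lhd$

**Proof of Theorem 2:** Fix $P,Q,R$ as above. Let $h=\psi\circ R\circ\gamma$, with $h'(s_0)=0\ne h''(s_0)$.

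*Step 1: Realization of scalar maps.* Put $A_0=Df(0)$. The matrix $E=\int_0^1e^{sA_0}ds$ is invertible, so we can choose $a$ with $wEa=1$. For $b\in\mathbb R$, let $S_b$ be the transition map of the constant input $ba$ over one unit of time. Near $(x,b)=0$,

$$S_b(x)=e^{A_0}x+bEa+O(|x|^2+b^2).$$

Fix the family of loops $N$ given by Lemma 1(iv) for $p=we^{A_0}$ and $q=\bar v$. A *stage* is a transition map

$$\Sigma=R\circ P^k\circ S_{\lambda^{-k}b}\circ N\circ Q^l.$$

Let $\kappa\in\mathbb R$. There are arbitrarily large numbers $\kappa_0$ that are limits of $\lambda^k\nu^l$ along sequences $k,l\to\infty$. Choose such a $\kappa_0$ and a loop $N$ with $\kappa_0\,we^{A_0}DN(0)\bar v=\kappa$. By (5.3),

$$\lambda^kS_{\lambda^{-k}b}(N(Q^l(x)))\to\kappa_0\psi(x)\,e^{A_0}DN(0)\bar v+bEa.$$

Applying (5.3) again gives

$$\Sigma(x)\to R\big(\gamma(\kappa\psi(x)+b)\big),\qquad \psi(\Sigma(x))\to h(\kappa\psi(x)+b), \tag{5.8}$$

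locally uniformly in $(x,b)$. In the variable $\psi$, concatenations of stages therefore approximate every composition

$$h\circ\ell_j\circ\cdots\circ h\circ\ell_1,\qquad \ell_1,\dots,\ell_j\text{ affine}. \tag{5.9}$$

*Step 2: One absorbing ball for all these inputs.* Let $\sigma'<\sigma$ bound the mean inputs of $P$ and $Q$. Given $T_0$, call a stage *long* if $|\lambda^{-k}b|\le1$ and both $P^k$ and $Q^l$ last longer than $T_0$.

The inputs of all concatenations of long stages have a common bound $r$, independent of $T_0$. Any window of length $T_0$ consists of complete copies of $P$ and $Q$ and a remainder whose duration is bounded independently of $T_0$. So the integral of the input over the window has norm at most $\sigma'T_0+C_0$, with $C_0$ independent of $T_0$.

Fix $T_0$ with $\sigma'T_0+C_0<\sigma T_0$. For some $\varepsilon_1>0$, every input within $\varepsilon_1$ of such a concatenation, or of a mollification of it, belongs to $\mathcal U(r+1,T_0)$. Let $\mathcal B$ be an absorbing ball for this set. It is fixed *before* the composition (5.9) is chosen.

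*Step 3: The input.* Let $d>0$ be the oscillation of $h$ on $[s_0-1,s_0+1]$, and let $C=\max(d,\max_{\mathcal B}|\psi|)$. Take $\delta$ from Lemma 4.

Let $W_m$ be the $m$-th iterate of $s\mapsto2s^2-1$. Since $W_m(\cos t)=\cos(2^mt)$, it maps every subinterval of $[-1,1]$ of length $2\pi2^{-m}$ onto $[-1,1]$. For large $m$, the function

$$g(s)=h\big(s_0+W_m(s/(4C))\big)$$

therefore satisfies the hypothesis of Lemma 4. Let $\rho$ be the resulting constant. Because

$$\frac{2\,(h(s_0+\zeta s)-h(s_0))}{\zeta^2h''(s_0)}\to s^2\quad\text{as }\zeta\to0$$

locally uniformly, $g$ is a uniform limit on $[-4C,4C]$ of compositions (5.9).

Choose such a composition within $d/32$ of $g$, and replace $\ell_1(s)$ by $\ell_1(s+3C\beta)$, where $|\beta|\le1$. This changes only the number $b$ in the first stage, and does so affinely. By (5.8), there are $T>0$ and functions $u^0,u^1$ on $[0,T]$ such that the transition map $\Phi_\beta$ of $u^0+\beta u^1$ satisfies

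$$\big|\psi(\Phi_\beta(x))-g(\psi(x)+3C\beta)\big|<d/16,\qquad x\in\mathcal B,\ |\beta|\le1. \tag{5.10}$$

Here $u^0$ is a concatenation of long stages. The function $u^1$ carries the factor $\lambda^{-k}$, so we may assume that $\|u^1\|_\infty\le\varepsilon_1/2$.

Extend $u^0,u^1$ periodically. Transition maps depend continuously on the input in $L^1(0,T)$, uniformly over the compact family in (5.10). We may thus mollify $u^0,u^1$ and keep (5.10).

*Step 4: Conclusion.* Choose $\omega>0$ and $\varepsilon\le\varepsilon_1/2$ small, with $\theta=\omega T$ an irrational multiple of $2\pi$. Let $u$ satisfy (2.2). By Step 2, every solution $x$ eventually remains in $\mathcal B$. On $[kT,(k+1)T]$, the input is within $\varepsilon+\omega T\|u^1\|_\infty$ of $u^0+\cos(k\theta)u^1$. So by (5.10), the sequence $z_k=\psi(x(kT))$ satisfies (5.7) for all large $k$.

Let $L$ be a Lipschitz constant of $\psi$ on $\mathcal B$, and let $V$ bound $|\dot x|$ there for all these inputs. Fix $\zeta\in(0,1)$ with $(1+\omega)\zeta\le\rho$ and $LV\zeta\le\rho/3$. By the pigeonhole principle there is $m_0$ such that every $\tau\ge1$ admits integers $1\le j\le m_0$ and $q$ with

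$$|j\tau-qT|\le\zeta,\qquad \operatorname{dist}(j\tau\omega,2\pi\mathbb Z)\le\zeta.$$

Then $q\ge1$ and $\operatorname{dist}(q\theta,2\pi\mathbb Z)\le\rho$.

Decrease $\varepsilon$ so that $Lm_0\varepsilon\le\rho/3$. If (2.3) failed for $\tau$, we would have

$$|z_{k+q}-z_k|\le L(m_0\varepsilon+V\zeta)\le\rho$$

for all large $k$. This contradicts Lemma 4. $\lhd$

**Proof of Proposition 1:** Use the norm of Definition 1, and for $\varepsilon>0$ consider $\dot x=f(x)-\varepsilon x+u$. Two solutions with inputs $u,\tilde u$ satisfy

$$D^+|x-\tilde x|\le-\varepsilon|x-\tilde x|+|u-\tilde u|.$$

Hence each bounded continuous input has exactly one bounded response, which depends on the input with Lipschitz constant $1/\varepsilon$ in the supremum norm.

Let $x_\varepsilon$ be the response to $u$. Comparing it with its own shifts, as in [10], shows that it is almost periodic with $\operatorname{mod}(x_\varepsilon)\subseteq\operatorname{mod}(u)$. A bounded response $\bar x$ of (2.1) solves the modified equation with input $u+\varepsilon\bar x$, so $\|x_\varepsilon-\bar x\|_\infty\le\|\bar x\|_\infty$. Finally, $x_\varepsilon$ solves (2.1) with input $u-\varepsilon x_\varepsilon$, which tends uniformly to $u$ as $\varepsilon\to0$. $\lhd$

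**Proof of Proposition 2:** We use the almost everywhere differentiability of a monotone function of $c$, in the spirit of Struwe's monotonicity trick [20].

Order $\mathbb R^n$ by $K$, and use the norm $|x|=\min\{s:-se\le x\le se\}$. A matrix $X$ that preserves $K$ has $\|X\|=|Xe|$. Choose a linear functional $\ell$ with $\ell(x)\ge|x|$ on $K$. The matrices $A$ with $e^{sA}K\subseteq K$ for all $s\ge0$ form a closed convex cone. Thus transition matrices of averaged Jacobians preserve $K$, and the comparison principle holds for (2.4).

Let $z$ be a bounded entire subsolution of (2.4). Take a point that dominates the absorbing ball $\mathcal B$ and all values of $z$, and start solutions from it at times tending to $-\infty$. A subsequence converges to an entire solution in $\mathcal B$ that dominates $z$ and all bounded entire solutions. So there is a greatest bounded entire solution $x_c$, and it dominates every bounded entire subsolution. In particular,

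$$\delta_{\pm\tau}x_c\le x_{c+\varepsilon}\quad\text{whenever }\tau\text{ is an }\varepsilon\text{-almost period of }F\text{ on }\mathcal B. \tag{5.11}$$

For a bounded function $\phi$, let

$$\overline M(\phi)=\lim_{S\to\infty}\sup_t\frac1S\int_t^{t+S}\phi,\qquad \underline M(\phi)=-\overline M(-\phi).$$

Almost periods are relatively dense, so (5.11) gives $\overline M(\ell x_c)\le\underline M(\ell x_{c'})$ for $c<c'$. The function $m(c)=\overline M(\ell x_c)$ is non-decreasing. Fix a point $c$ at which it is differentiable.

Put $w_\varepsilon=x_{c+\varepsilon}-x_c\ge0$ and $y_\varepsilon=|w_\varepsilon|/\varepsilon$. There is $C>0$ such that for small $\varepsilon>0$,

$$\overline M(y_\varepsilon)\le\frac{m(c+\varepsilon)-m(c-\varepsilon)}{\varepsilon}\le C. \tag{5.12}$$

We have $\dot w_\varepsilon=A_\varepsilon(t)w_\varepsilon+\varepsilon e$, where $A_\varepsilon$ is the Jacobian averaged between the two solutions. Let $\Phi_\varepsilon$ be its transition matrix. The $A_\varepsilon$ are uniformly bounded, so variation of constants gives $w_\varepsilon\ge b\varepsilon e$ with $b>0$ independent of $\varepsilon$. Also $\varepsilon e\ge w_\varepsilon/y_\varepsilon$, and therefore

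$$w_\varepsilon(t)\ge b\varepsilon\exp\left(\int_{t-S}^t\frac{ds}{y_\varepsilon(s)}\right)\Phi_\varepsilon(t,t-S)e.$$

Take norms and logarithms. Using $\ln(y/b)\le y/b$, the inequality $1/y\ge2/C-y/C^2$, and (5.12), we get

$$\overline M\big(\ln\|\Phi_\varepsilon(\cdot,\cdot-S)\|\big)\le\frac Cb-\frac SC.$$

Fix $S$ so that the right side is at most $-2$.

For $\varepsilon\le\varepsilon_0$ we have $0\le w_\varepsilon\le w_{\varepsilon_0}$, so $\|A_\varepsilon-A_{\varepsilon_0}\|=O(|w_{\varepsilon_0}|)$. Hence, with $L_S$ independent of $\varepsilon$ and $\varepsilon_0$,

$$\ln\|\Phi_\varepsilon(t,t-S)\|\le\phi(t):=\ln\|\Phi_{\varepsilon_0}(t,t-S)\|+L_S\int_{t-S}^t|w_{\varepsilon_0}|.$$

By (5.12), we can fix $\varepsilon_0$ so that $\overline M(\phi)\le-1$. Split $[s,t]$ into intervals of length $S$ and two remainders, and average over the position of the splitting. This gives

$$\ln\|\Phi_\varepsilon(t,s)\|\le C_1+\frac1S\int_s^t\phi\le C_2-\frac{t-s}{2S}$$

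for all $\varepsilon\le\varepsilon_0$.

Since $w_\varepsilon$ is bounded, it follows that

$$w_\varepsilon(t)=\varepsilon\int_{-\infty}^t\Phi_\varepsilon(t,s)e\,ds\le C_3\varepsilon e.$$

Using both signs in (5.11), we obtain $\|\delta_\tau x_c-x_c\|_\infty\le C_3\varepsilon$ for every $\varepsilon$-almost period $\tau$ of $F$. Thus $x_c$ is the required solution. $\lhd$

**Proof of Theorem 1:** Propositions 1 and 2, the latter with $F=f(x)+u(t)$, show that (c) implies (a). Clearly (a) implies (b). If (c) fails, then $\mathcal S$ is unbounded, and by (5.1) so is the set of monodromies. Theorem 2 with $\sigma=+\infty$ shows that (b) fails. $\lhd$

**Proof of Corollary 1:** If (L) holds, there is no common eigenvector and Theorem 1 applies.

Suppose that (L) fails. The Lie algebra generated by the Jacobians contains $Df(0)$, which has non-zero trace. Its traceless elements therefore form an ideal of dimension at most two, so the algebra is solvable. By Lie's theorem the Jacobians have a common complex eigenvector. We show that both (a) and the stated alternative hold.

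If the eigenvector is not a multiple of a real one, then $f$ is an entire function in a suitable complex coordinate. ISS, applied to equilibria for constant inputs, shows that $|f(x)|\to\infty$ as $|x|\to\infty$. So $f$ is a polynomial. Its only zero is $0$, and this zero is simple. Thus $f(z)=az$ with $\operatorname{Re}a<0$. The system is non-expansive, and Proposition 1 gives (a).

If there is a common real eigenvector, a linear change of coordinates gives the cascade

$$\dot x_1=f_1(x_1)+u_1,\qquad \dot x_2=f_2(x_1,x_2)+u_2.$$

Scalar equations are monotone, and ISS supplies absorbing intervals. Apply Proposition 2 to the first equation, substitute the resulting almost periodic solution into the second, and apply Proposition 2 again. Both added constants can be arbitrarily small, which gives (a). $\lhd$

**Proof of Theorem 3:** Put $\xi_i=y_i/y_i^*$, $x_i=\ln\xi_i$ and $A=B\operatorname{diag}(y^*)$. Then (4.1) takes the form (2.1) with $f(x)=A(\xi-\mathbf 1)$, where $\mathbf 1=(1,\dots,1)^T$. There are a positive diagonal matrix $D=\operatorname{diag}(p)$ and $c>0$ with $\zeta^TDA\zeta\le-c|\zeta|^2$ for all $\zeta$. For $u=0$ the origin is globally asymptotically stable and $A$ is Hurwitz (see Section 5 of [10]).

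*Verification of (A$_\sigma$) for $\sigma=c/(2\|D\|)$.* We follow the invariant measure approach to permanence [18]. Fix $\mathcal U=\mathcal U(r,T_0)$. The derivative of $p^T\xi$ is at most $-c|\xi|^2+C|\xi|$, with $C$ depending on $r$. Hence solutions exist in forward time, and some simplex $\Delta=\{\xi\ge0:p^T\xi\le Y\}$ is forward invariant and absorbs bounded sets.

The set $\mathcal U$ is compact and metrizable in the weak\* topology. The shift and the solutions define a continuous semiflow on $\mathcal U\times\Delta$, since the system is affine in the input (see [4]). Let $\Delta_0$ be the set of points of $\Delta$ with a zero coordinate.

Take an ergodic measure of the time-one map on $\mathcal U\times\Delta_0$. Let $\bar\xi,\bar u$ be the time averages along a typical orbit, and set $\chi=A(\bar\xi-\mathbf 1)+\bar u$. For each $i$ there are two possibilities. Either $\xi_i=0$ almost surely, so that $\bar\xi_i=0$, or $\xi_i>0$ almost surely, so that $\chi_i=\lim t^{-1}\ln\xi_i(t)=0$ by recurrence. The first occurs for at least one $i$.

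Thus $\bar\xi^TD\chi=0$ and $|\bar\xi-\mathbf 1|\ge1$. Since $|\bar u|\le\sigma$,

$$p^T\chi=-(\bar\xi-\mathbf 1)^TD\chi\ge c|\bar\xi-\mathbf 1|^2-\frac c2|\bar\xi-\mathbf 1|\ge\frac c2.$$

Limits of empirical measures are invariant. By ergodic decomposition there is therefore an integer $S$ with

$$\int_0^Sp^T\big(A(\xi-\mathbf 1)+u\big)\,dt\ge2\quad\text{on }\mathcal U\times\Delta_0.$$

By continuity, for some $V_0$ the function $p^Tx$ increases by at least $1$ in time $S$ whenever $\xi\in\Delta$ and $p^Tx\le-V_0$. Its derivative is bounded on $\Delta$, so it has an eventual lower bound, reached uniformly from bounded sets. Each $x_i$ is bounded above on $\Delta$. This gives the absorbing ball.

*Verification of (L).* We have $Df(x)=\sum_i\xi_iE_i$ with $E_i=Ae_ie_i^T$. The Lie algebra thus contains each rank-one projection $J=E_i/A_{ii}=I-\Pi_i$. Since

$$2JX=[J,X]+[J,[J,X]]+2JXJ,\qquad JXJ\in\mathbb RJ,$$

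it contains all products

$$E_{i_1}\cdots E_{i_m}=A_{i_1i_2}\cdots A_{i_{m-1}i_m}\,Ae_{i_1}e_{i_m}^T.$$

These span all matrices, because $A$ is irreducible and invertible. This proves (L). It also shows that the products of the $\Pi_i$, including $I$, span all matrices.

*Proof of (i).* Since $A_{ii}<0$, the formula

$$e^{tE_i}=e^{A_{ii}t}I+(1-e^{A_{ii}t})\Pi_i \tag{5.13}$$

expresses $e^{tE_i}$ as a convex combination of $I$ and $\Pi_i$. So the system is non-expansive in the first case of (i) and monotone in the second.

Given a feasible $u$, use $-B^{-1}(k+\bar u)$ in place of $y^*$ and $u-\bar u$ in place of $u$. The new input has mean zero. Together with its small constant perturbations, it lies in some $\mathcal U(r,T_0)$. Proposition 1 or Proposition 2 now applies.

*Proof of (ii).* By (5.13), each $\Pi_i$ lies in the closure of $\mathcal S$, so the system is not monotone. It remains to find $\sigma$-loops with arbitrarily large monodromy.

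Choose finitely many products $X_j$ of the projections that span all matrices. By inserting suitable $X_j$ between $\Pi_1,\dots,\Pi_n$, we obtain a non-zero product $W$ in which every index occurs. The expression $\max_j\|WX_jX\|$ is a norm in $X$. Hence the products in which every index occurs are unbounded.

Fix such a product, in which $\Pi_i$ occurs $m_i\ge1$ times. For each occurrence of $\Pi_i$, let a loop rest for a time $S/m_i$ at a point where $\xi_i=n$ and all other coordinates of $\xi$ are small. Let the speed of travel tend to infinity, then the small coordinates to zero, and then $S$ to infinity. By (5.1) and (5.13), the monodromy tends to the given product. The mean of $\xi$ tends to $\mathbf 1$, so the mean input tends to zero.

Theorem 2 therefore applies. The almost periodic inputs satisfying (2.2) are feasible, because the solutions $x$ are bounded. The change of variables is bi-Lipschitz on bounded sets of $x$, so (2.3) gives the claim. $\lhd$

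## 6. Conclusions

For smooth, fully actuated ISS systems with a locally exponentially stable origin and satisfying (L), almost periodic responses exist for a dense set of inputs exactly when the system is non-expansive or monotone. In all other cases the smallness of the input in Corollary 2 of [10] cannot be removed, even if one gives up attractivity, gives up the frequency module, and allows small corrections of the input.

We have not estimated the magnitude at which responses first disappear. General underactuated systems, and systems of dimension at least three that violate (L), remain to be classified.
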